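# A REGULARIZED SELF-CONSISTENT FIELD ITERATION WITH SIZE-INDEPENDENT CONVERGENCE FOR COULOMB SYSTEMS AT POSITIVE TEMPERATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Because the Coulomb interaction has long range, the self-consistent field (SCF) iteration tends to slow down as the system grows. We construct an adaptively regularized SCF method for which this provably does not happen at a fixed positive temperature. Each step consists of one diagonalization and one convex nonlinear Poisson problem. For the reduced Hartree–Fock model on a grid of fixed spacing, the method converges linearly from every initial potential. Its explicit rate is independent of the size of the cell, the number of electrons and the local potential, and no spectral gap is needed. The proof rests on a sharp trace inequality. For the undiscretized model with bounded data, a constrained variant reaches energy error $\epsilon$ per unit volume in $O(\log^2(1/\epsilon))$ steps, uniformly in the volume. For the discretized Kohn–Sham model with a concave local exchange-correlation energy, we obtain a size-independent algebraic bound on the residual, and local linear convergence at stable solutions. We also bound the condition number of the local density of states preconditioner for the Hartree response.

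**Key words.** Density functional theory, regularized SCF, charge sloshing, global convergence, local density of states, trace inequalities

**AMS subject classifications.** 15A18, 15A45, 65F08, 65K10, 90C25

## 1. Introduction

The cost of a Kohn–Sham (KS) calculation is the cost of a linear eigenvalue problem multiplied by the number of SCF iterations. Statements about how this cost scales usually treat the second factor as a constant. However, the Coulomb operator on a cell of diameter $\ell$ has norm of order $\ell^2$, so long-wavelength errors in the density are strongly amplified. This effect, known as charge sloshing, is a main cause of slow convergence in large metallic and inhomogeneous systems [18].

Wen, Milzarek, Ulbrich and Zhang [17] stabilize SCF by adding an adaptive proximal term to a model of the energy, and improve the model by means of the exact Hessian. They prove global convergence to stationarity, without a rate, and list effective preconditioning as a remaining task. Linear rates for SCF have since been obtained locally [2, 4], and globally under conditions that compare the gap or the temperature with the strength of the interaction [11]. These bounds degrade with the norm of the Coulomb operator.

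The practical remedies are Kerker mixing for homogeneous metals [7] and, for inhomogeneous systems, Thomas–Fermi mixing [14], the elliptic preconditioner [10] and the local density of states (LDOS) preconditioner of Herbst and Levitt [6]. In device simulation, a nonlinear version of the LDOS approximation goes back to Trellakis et al. [16]; see also [1]. The evidence for these methods is mainly heuristic and numerical.

Two rigorous results come closest to ours. Levitt [9] proves convergence of a Kerker-preconditioned iteration for sufficiently small defects in an infinite periodic crystal at positive temperature. Cai and Lindsey [3] analyze a stochastic method for Hartree theory, with size-uniform bounds that are algebraic in the accuracy and concern screened interactions. We know of no published global, size-independent linear rate for general inhomogeneous systems with the unscreened interaction.

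In this paper we obtain such a rate. We apply the adaptive regularization of [17] to the model of [16], and measure the step by the energy of its electric field. The new ingredient is that this quantity bounds the error of the model for steps of arbitrary size. At temperature $T>0$ our results are as follows.

1. For the reduced Hartree–Fock (rHF) model, in which exchange-correlation is omitted or frozen, a fixed regularization parameter reduces the error in the dual energy at every step by the factor
$$1-\frac{1}{1+\gamma/(48T^3)}.$$
Here $\gamma$ depends only on the discrete Laplacian and the off-diagonal part of the Hamiltonian, and it is bounded independently of the cell at fixed grid spacing. The local potential is arbitrary, so any arrangement of metal, insulator and vacuum is allowed. The adaptive method has a comparable rate without knowing $\gamma$ (Theorem 4.6).
2. For finite differences with a local potential, the LDOS-preconditioned rHF Hessian has a condition number bounded in terms of $\omega/T$ alone, where $\omega$ is the plasma frequency of the largest density (Theorem 4.8).
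3. With a concave $C^1$ local exchange-correlation energy, a root mean square residual $\epsilon$ is reached after $O(\epsilon^{-2}\log(1/\epsilon))$ diagonalizations, uniformly in the size for bounded Hamiltonians at fixed spacing. Under a smoothness and stability condition the local convergence is linear (Theorems 4.9 and 4.10).
4. For the continuous rHF model with bounded potential and background charge, $O(\log^2(1/\epsilon))$ steps of a constrained variant give energy error $\epsilon$ per unit volume, uniformly in the volume (Theorem 5.4).

Throughout, we count complete spectral decompositions and assume that the convex subproblems are solved exactly.

Section 2 introduces the model and our motivation. Section 3 describes the methods, and Section 4 proves their convergence. Section 5 treats the continuous problem.

### 1.1. Notation

The vector of all ones is $\mathbf 1$. The operator $\operatorname{diag}$ maps a vector to a diagonal matrix and a matrix to its diagonal. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm, and $\|w\|_A^2=w^\top Aw$ for $A\succeq0$. The commutator is $[A,B]=AB-BA$. Grid points are denoted by $x,y$ and eigenpairs are indexed by $i,j$. With $\beta=1/T$, we set
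$$f(\lambda)=\frac1{1+e^{\beta\lambda}},\qquad F(\lambda)=T\log(1+e^{-\beta\lambda}),$$
so that $F'=-f$ and $0<F''\le\beta/4$.

## 2. Background and Motivation

### 2.1. Kohn–Sham Free Energy Minimization

Consider $p$ electrons on $n$ grid points, with $0<p<n$. A density matrix is a Hermitian matrix $P$ with $0\preceq P\preceq I$ and $\operatorname{tr}P=p$. Its density is $\rho=\operatorname{diag}P$. Fix a reference density $b\in[0,1]^n$ with $\mathbf 1^\top b=p$. The rHF and KS free energies are
$$
\begin{aligned}
E_0(P)&=\operatorname{tr}(H_0P)+\tfrac12\|\rho-b\|_{L^\dagger}^2+T\operatorname{tr}\big(P\log P+(I-P)\log(I-P)\big),\\
E(P)&=E_0(P)+E_{xc}(\rho),\qquad E_{xc}(\rho)=\sum_x\epsilon_{xc}(\rho_x).
\end{aligned}
$$
The Hermitian matrix $H_0$ contains the kinetic energy, the local and nonlocal ionic potentials, and the Hartree potential of $b$. The real matrix $L\succeq0$ is a scaled negative Laplacian with kernel spanned by $\mathbf 1$. Its pseudo-inverse $L^\dagger$ is the Coulomb operator.

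The basic example is the *finite difference model* on a periodic three-dimensional grid of spacing $h$:
$$H_0=-\tfrac12\Delta_h+\operatorname{diag}V,\qquad \|w\|_L^2=\frac h{4\pi}\sum_{\text{edges }\{x,y\}}(w_x-w_y)^2.\tag{2.1}$$

We work with the potential as the unknown, following the variational formulation of Nier [13]. For $v\in\mathbb R^n$, let
$$H(v)=H_0+\operatorname{diag}v,\qquad P(v)=f(H(v)),\qquad \rho(v)=\operatorname{diag}P(v),$$
and define the dual energy
$$G(v)=\tfrac12\|v\|_L^2+b^\top v+\operatorname{tr}F(H(v)).\tag{2.2}$$
Its gradient is $Lv+b-\rho(v)$. A stationary point therefore solves the self-consistency equation $Lv=\rho(v)-b$, which includes the condition $\operatorname{tr}P(v)=p$. The constant part of $v$ fixes the Fermi level.

Let $H(v)=X\operatorname{diag}(\lambda)X^*$ with $X$ unitary, and put $W=\operatorname{diag}w$ and $W_{ij}=(X^*WX)_{ij}$. The exact Hessian of $G$ is $L+\chi$, where
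$$w^\top\chi w=\sum_{i,j}c_{ij}|W_{ij}|^2,\qquad c_{ij}=\frac{F'(\lambda_i)-F'(\lambda_j)}{\lambda_i-\lambda_j}>0,\tag{2.3}$$
with $c_{ij}=F''(\lambda_i)$ if $\lambda_i=\lambda_j$.

**Lemma 2.1.** *The function $G$ has a unique minimizer $v_*$, and $P_*=P(v_*)$ minimizes $E_0$. For every $v$ and every density matrix $P$,*
$$G(v)-G(v_*)\ge\tfrac12\|v-v_*\|_L^2+2T\|P(v)-P_*\|_F^2,\tag{2.4}$$
$$E_0(P)-E_0(P_*)\ge2T\|P-P_*\|_F^2.\tag{2.5}$$
*Moreover, $G(0)-G(v_*)\le n(T+2\|H_0\|)$.*

*Proof.* By (2.3), $G$ is strictly convex. Jensen's inequality gives $\operatorname{tr}F(H(v))\ge\sum_xF((H_0)_{xx}+v_x)$, and $F(\lambda)\ge\max(0,-\lambda)$. Hence $G$ grows quadratically on $\mathbf 1^\perp$ and, since $0<p<n$, at least linearly along $\pm\mathbf 1$. A convex function with these bounds is coercive, so $v_*$ exists.

The function $t\log t+(1-t)\log(1-t)$ has second derivative at least $4$. Thus $\operatorname{tr}(H(v)P)$ plus the entropy term of $E_0$ is $4T$-strongly convex on $0\preceq P\preceq I$. Its minimum is $-\operatorname{tr}F(H(v))$, attained at $P(v)$. Completing the square in the Coulomb term gives, for every density matrix $P$,
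$$E_0(P)+G(v)\ge2T\|P-P(v)\|_F^2+\tfrac12\|\operatorname{diag}P-b-Lv\|_{L^\dagger}^2 .$$
Both sides vanish at $(P_*,v_*)$. The choices $P=P_*$ and $v=v_*$ yield (2.4) and (2.5). Finally, $-G(v_*)\le E_0(\operatorname{diag}b)\le n\|H_0\|$ and $G(0)\le n(T+\|H_0\|)$. ∎

### 2.2. Our Motivation

Simple mixing approximates the Hessian $L+\chi$ by $L$, and Kerker mixing approximates it by $L$ plus a multiple of $I$. No fixed choice can work for all systems.

To see this, take a grid with $m^3$ points, $m$ even. Let $H_0$ be the off-diagonal part of (2.1) plus a checkerboard potential $\pm V_0$, and let $b=\operatorname{diag}f(H_0)$. Then $p=n/2$ and $v_*=0$. For $V_0=0$ we have $cI\preceq\chi\preceq(\beta/4)I$ with $c>0$ independent of $m$, whereas $\chi\to0$ as $V_0\to\infty$. On $\mathbf 1^\perp$, the relative condition number of these two Hessians is of order $m^2$. Every positive definite preconditioner that ignores the potential therefore leaves a condition number of order at least $m$ for one of the two systems.

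As in [17], we look for the part of the exact Hessian that must be retained. It is the diagonal matrix of row sums
$$D=\operatorname{diag}(\chi\mathbf 1),\qquad D_{xx}=\sum_i|X_{xi}|^2F''(\lambda_i),\tag{2.6}$$
which is the LDOS of [6]. The remainder $\chi-D$ annihilates constants, so one may hope to control it by $L$. Since $G$ is strongly convex with respect to $\|\cdot\|_L$, a proximal term in this seminorm would then cost only a constant factor in the rate. Global convergence requires a nonlinear version of this bound.

## 3. Regularization by the Field Energy

### 3.1. The Regularized SCF Subproblems

Given the eigenpairs of $H(v)$, we approximate $\operatorname{tr}F(H(v+w))$ by shifting the spectrum separately at each grid point:
$$S(v,w)=\sum_x\sum_i|X_{xi}|^2F(\lambda_i+w_x).\tag{3.1}$$
At $w=0$ this function has the correct value and gradient, and its Hessian is $D$. At iteration $k$ we minimize
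$$m_k(w)=(Lv_k+b)^\top w+S(v_k,w)-S(v_k,0)+\frac{1+\tau_k}2\|w\|_L^2,\tag{3.2}$$
where $\tau_k>0$ is the regularization parameter.

The function $m_k$ is strictly convex, and it is coercive by the argument used for $G$. Its minimizer $w_k$ solves
$$\big(Lv_k+(1+\tau_k)Lw+b\big)_x=\sum_i|X_{xi}|^2f(\lambda_i+w_x).\tag{3.3}$$
This is a Poisson equation with a pointwise monotone nonlinearity, and it involves no further eigenvalue problem. For $\tau_k=0$ it is the predictor equation of [16].

### 3.2. The Regularized SCF Framework

The parameter $\tau_k$ is controlled by a ratio test of the type used in [17].

> **Algorithm 1: Regularized SCF for the rHF model.**
> **S0** Choose $v_0$, $\tau_0>0$ and $\eta\in(0,1]$. For $k=0,1,\dots$ do the following.
> **S1** Compute the minimizer $w_k$ of (3.2). Stop if $w_k=0$.
> **S2** Diagonalize $H(v_k+w_k)$ and set $r_k=\big(G(v_k+w_k)-G(v_k)\big)/m_k(w_k)$.
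> **S3** If $r_k\ge\eta$, the iteration is successful: set $v_{k+1}=v_k+w_k$ and choose $\tau_{k+1}\in[\tau_k/2,\tau_k]$.
> **S4** Otherwise, set $v_{k+1}=v_k$ and $\tau_{k+1}=2\tau_k$.

Since $\nabla m_k(0)=\nabla G(v_k)$, the method stops only at $v_*$. At all other points $m_k(w_k)<0$.

Exchange-correlation is handled by an outer loop. The constant $\kappa$ is defined in Assumption 4.1 below.

> **Algorithm 2: Regularized SCF for the KS model.**
> **S0** Choose a density $\sigma_0\in[0,1]^n$ and an integer $K$. For $j=0,1,\dots$ do the following.
> **S1** Set $u_j=\epsilon_{xc}'(\sigma_j)$, componentwise.
> **S2** Take $K$ steps of Algorithm 1 with $\tau_k\equiv\kappa$ and with $H_0$ replaced by $H_0+\operatorname{diag}u_j$. Call the result $v^{(j)}$.
> **S3** Set $\sigma_{j+1}=\rho(u_j+v^{(j)})$.

Step S2 starts either from $0$ (*cold start*) or from $v^{(j-1)}$ (*warm start*).

## 4. Convergence Theory

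### 4.1. Analysis of the Model

**Assumption 4.1.** *The constant $\gamma>0$ satisfies*
$$\sum_{x,y}|(H_0)_{xy}|^2(w_x-w_y)^2\le\gamma\|w\|_L^2\qquad\text{for all }w\in\mathbb R^n.\tag{4.1}$$
*We set $\kappa=\gamma\beta^3/96$.*

Such a constant always exists, and it does not depend on the diagonal of $H_0$. The left side of (4.1) equals $\|[H(v),W]\|_F^2$ for every $v$. The next lemma shows that $\gamma$ does not grow with the cell.

**Lemma 4.2.** *For the finite difference model one can take $\gamma=2\pi h^{-5}$. More generally, suppose that $L$ dominates the matrix $L$ of (2.1) and that $|(H_0)_{xy}|\le g(x-y)$ for $x\ne y$. Then one can take*
$$\gamma=\frac{4\pi}h\sum_{d\ne0}g(d)^2|d|^2,$$
*where $d$ runs over the shortest integer representatives of the grid displacements.*

*Proof.* In (2.1) each edge contributes twice, with entry $-1/(2h^2)$. This gives the first claim. For the second, use
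$$|1-e^{\mathrm iq\cdot d}|^2\le|d|^2\sum_{a=1}^3|1-e^{\mathrm iq_a}|^2 .$$
By Parseval's identity, $\sum_x(w_{x+d}-w_x)^2\le|d|^2\sum_{\text{edges}}(w_x-w_y)^2$. Multiply by $g(d)^2$ and sum over $d$. ∎

The sum is bounded independently of the cell for higher-order stencils, and for nonlocal pseudopotentials with bounded entries and range. It is also bounded for Fourier collocation, where the kinetic entries lie along the coordinate axes and are $O(h^{-2}|d|^{-2})$.

We first estimate the model error with $F$ replaced by an exponential. The point is that the error is quadratic in commutators, which avoids any factor of the dimension.

**Lemma 4.3.** *Let $H$ be Hermitian and $W=\operatorname{diag}w$, with $w_x\ge-R$ for all $x$ and some $R\ge0$. Let $\operatorname{Re}z=\alpha>0$ and $Y_{s,u}=e^{-uz(H+sW)}$. Then*
$$
\big|\operatorname{tr}e^{-z(H+W)}-\operatorname{tr}(e^{-zH}e^{-zW})\big|
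\le\frac{|z|^2e^{\alpha R}}2\int_0^1\!\!\int_0^1(1-s)\,\|[Y_{s,u},W]\|_F\,\|[Y_{s,1-u},W]\|_F\,du\,ds.
$$

*Proof.* Put $Z=e^{-(1-s)zW}$ and $\Phi(s)=\operatorname{tr}(Y_{s,1}Z)$. We must bound $|\Phi(1)-\Phi(0)|$. Dropping the index $s$, Duhamel's formula gives
$$\Phi'(s)=-z\int_0^1\operatorname{tr}(Y_uWY_{1-u}Z)\,du+z\operatorname{tr}(Y_1WZ).$$
Since $W$ and $Z$ commute, cyclicity of the trace yields
$$\operatorname{tr}\big([Y_u,W][Y_{1-u},Z]\big)=\operatorname{tr}(Y_uWY_{1-u}Z)+\operatorname{tr}(Y_{1-u}WY_uZ)-2\operatorname{tr}(Y_1WZ).$$
The first two terms on the right have the same integral over $u$. Therefore
$$\Phi'(s)=-\frac z2\int_0^1\operatorname{tr}\big([Y_u,W][Y_{1-u},Z]\big)\,du.$$
The diagonal entries of $Z$ satisfy $|Z_{xx}-Z_{yy}|\le(1-s)|z|e^{\alpha R}|w_x-w_y|$. Comparing entries, we obtain
$$\|[Y_{1-u},Z]\|_F\le(1-s)|z|e^{\alpha R}\|[Y_{1-u},W]\|_F.$$
The Cauchy–Schwarz inequality and integration over $s$ finish the proof. ∎

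**Theorem 4.4.** *For every Hermitian $H=X\operatorname{diag}(\lambda)X^*$ and every real diagonal $W=\operatorname{diag}w$,*
$$\Big|\operatorname{tr}F(H+W)-\sum_{x,i}|X_{xi}|^2F(\lambda_i+w_x)\Big|\le\frac{\beta^3}{192}\|[H,W]\|_F^2.\tag{4.2}$$
*The constant is the best possible.*

*Proof.* For $0<\operatorname{Re}z<\beta$, integration by parts gives
$$\widehat F(z):=\int_{\mathbb R}e^{z\lambda}F(\lambda)\,d\lambda=\frac1z\int_{\mathbb R}e^{z\lambda}f(\lambda)\,d\lambda=\frac{\pi T}{z\sin(\pi Tz)}.$$
By Fourier inversion on the line $z=\alpha+\mathrm it$, the difference in (4.2) equals
$$\frac1{2\pi}\int_{\mathbb R}\widehat F(z)\Big(\operatorname{tr}e^{-z(H+W)}-\operatorname{tr}(e^{-zH}e^{-zW})\Big)\,dt.\tag{4.3}$$
Comparing entries in an eigenbasis of $H+sW$, and using $[H+sW,W]=[H,W]$, we find
$$\|[Y_{s,u},W]\|_F\le u|z|\,e^{\alpha(\|H\|+\|W\|)}\|[H,W]\|_F .$$
Insert this in Lemma 4.3. The numerical factor is $\frac12\cdot\frac12\cdot\frac16=\frac1{24}$. Now let $\alpha\downarrow0$. By dominated convergence, (4.3) is at most
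$$\frac{\|[H,W]\|_F^2}{24}\cdot\frac T2\int_{\mathbb R}\frac{t^3}{\sinh(\pi Tt)}\,dt=\frac{\|[H,W]\|_F^2}{24}\cdot\frac{\beta^3}8$$
in absolute value. This proves (4.2).

For sharpness, take $H=t\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $W=t\operatorname{diag}(1,-1)$. Then $\|[H,W]\|_F^2=8t^4$. Since $F^{(4)}(0)=-\beta^3/8$, Taylor expansion shows that the left side of (4.2) is $\beta^3t^4/24+O(t^6)$. ∎

The factor $1/24$ is familiar from the leading correction to the Trotter formula for traces [15]. Here it appears in a bound with no remainder and no dependence on $\|H\|$, $\|W\|$ or $n$. Under Assumption 4.1 we conclude that
$$\big|\operatorname{tr}F(H(v+w))-S(v,w)\big|\le\frac\kappa2\|w\|_L^2\qquad\text{for all }v,w.\tag{4.4}$$
Equivalently,
$$\frac{\tau_k-\kappa}2\|w\|_L^2\le m_k(w)-\big(G(v_k+w)-G(v_k)\big)\le\frac{\tau_k+\kappa}2\|w\|_L^2.\tag{4.5}$$

### 4.2. Global Convergence

The passage from (4.5) to a linear rate follows a standard argument for surrogate functions; see, for example, [12].

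**Lemma 4.5.** *Let Assumption 4.1 hold. For every $\bar v$ and every $0\le\theta\le1/(1+\kappa+\tau_k)$,*
$$m_k\big(\theta(\bar v-v_k)\big)\le-\theta\big(G(v_k)-G(\bar v)\big).$$

*Proof.* Let $d=\bar v-v_k$. Since $G-\frac12\|\cdot\|_L^2$ is convex,
$$G(v_k+\theta d)-G(v_k)\le-\theta\big(G(v_k)-G(\bar v)\big)-\tfrac12\theta(1-\theta)\|d\|_L^2 .$$
By (4.5), $m_k(\theta d)$ exceeds the left side by at most $\frac12\theta^2(\kappa+\tau_k)\|d\|_L^2$. The claim follows because $\theta(\kappa+\tau_k)\le1-\theta$. ∎

**Theorem 4.6.** *Let Assumption 4.1 hold, let $v_0$ be arbitrary, and put $\Delta_k=G(v_k)-G(v_*)$ for the iterates of Algorithm 1.*

*(i) If $\tau_k\equiv\kappa$, then every iteration is successful and*
$$\Delta_{k+1}\le\Big(1-\frac1{1+2\kappa}\Big)\Delta_k.$$

*(ii) For any $\tau_0>0$, let $\bar\tau=\max\{\tau_0,2\kappa\}$. Then*
$$\Delta_k\le\Big(1-\frac\eta{1+\kappa+\bar\tau}\Big)^{(k-\log_2(\bar\tau/\tau_0))/2}\Delta_0 .$$

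*Proof.* Lemma 4.5 with $\bar v=v_*$ gives
$$m_k(w_k)\le-\frac{\Delta_k}{1+\kappa+\tau_k}.\tag{4.6}$$
If $\tau_k\ge\kappa$, the left inequality in (4.5) gives $G(v_k+w_k)-G(v_k)\le m_k(w_k)$, so $r_k\ge1$. Together with (4.6), this proves (i).

In general, $\tau_k$ is doubled only when $\tau_k<\kappa$. Hence $\tau_k\le\bar\tau$ for all $k$. By (4.6), each successful iteration multiplies $\Delta_k$ by at most $1-\eta/(1+\kappa+\bar\tau)$, and the others leave it unchanged. If $s$ of the first $k$ iterations are successful, then $\tau_02^{k-2s}\le\tau_k\le\bar\tau$. This lower bound on $s$ proves (ii). ∎

Combining the theorem with Lemma 2.1 gives the iteration count.

**Corollary 4.7.** *Let Assumption 4.1 hold, and take $v_0=0$ and $\tau_k\equiv\kappa$. Then*
$$\frac1n\Big(\tfrac12\|v_k-v_*\|_L^2+2T\|P(v_k)-P_*\|_F^2\Big)\le\frac{\Delta_k}n\le\epsilon
\quad\text{whenever}\quad
k\ge(1+2\kappa)\log\frac{T+2\|H_0\|}\epsilon .$$

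Thus the count for a given accuracy per grid point involves only $\gamma$, $T$ and $\|H_0\|$. An absolute accuracy $\epsilon$ for the whole system costs $(1+2\kappa)\log n$ additional steps.

### 4.3. The LDOS Preconditioner

Replacing $w$ by $tw$ in (4.4) and letting $t\to0$ gives
$$-\kappa L\preceq\chi-D\preceq\kappa L.\tag{4.7}$$
Hence the eigenvalues of $(L+D)^{-1}(L+\chi)$ lie in $[(1+\kappa)^{-1},1+\kappa]$. For local potentials the dependence on the grid spacing can be removed. The argument is modeled on the double commutator bounds of Harris [5].

**Theorem 4.8.** *In the finite difference model, let $v$ be arbitrary and let $\omega^2=4\pi h^{-3}\max_x\rho(v)_x$. Then*
$$\Big(1+\frac{\beta^2\omega^2}{12}\Big)^{-1}(L+D)\preceq L+\chi\preceq\Big(1+\frac{\beta^2\omega^2}{24}\Big)(L+D).\tag{4.8}$$

*Proof.* We have $w^\top Dw=\sum_{i,j}d_{ij}|W_{ij}|^2$, where $d_{ij}=\frac12(F''(\lambda_i)+F''(\lambda_j))$. Put $a_i=\beta\lambda_i/2$ and $t=a_i-a_j$. From $f(\lambda_i)=(1-\tanh a_i)/2$ we compute
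$$\frac{d_{ij}}{c_{ij}}=\frac t{\sinh t}\cdot\frac12\Big(\frac{\cosh a_i}{\cosh a_j}+\frac{\cosh a_j}{\cosh a_i}\Big).$$
The quotient $\cosh a_i/\cosh a_j$ lies between $e^{-|t|}$ and $e^{|t|}$. Therefore
$$1-\frac{t^2}6\le\frac t{\sinh t}\le\frac{d_{ij}}{c_{ij}}\le t\coth t\le1+\frac{t^2}3 .$$
It follows that
$$-\frac{\beta^2}{24}\Sigma\le w^\top(D-\chi)w\le\frac{\beta^2}{12}\Sigma,\qquad
\Sigma=\sum_{i,j}\big(f(\lambda_i)-f(\lambda_j)\big)(\lambda_j-\lambda_i)|W_{ij}|^2 .$$
With $H=H(v)$ and $P=P(v)$,
$$\Sigma=\operatorname{tr}\big(P[W,[H,W]]\big)=\frac1{h^2}\sum_{\text{edges}}\operatorname{Re}P_{xy}\,(w_x-w_y)^2\le\omega^2\|w\|_L^2,$$
because $|P_{xy}|\le\max_x\rho(v)_x$. Since $\chi\succeq0$ and $D\succeq0$, this implies (4.8). ∎

Eliminating the Fermi level, as is done in [6], amounts to minimizing each quadratic form over constant shifts of $w$. This preserves (4.8).

### 4.4. Exchange-Correlation

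The KS equations for a pair $(\sigma,v)$ are
$$\sigma=\rho\big(\epsilon_{xc}'(\sigma)+v\big),\qquad Lv+b=\sigma .$$
The next theorem bounds their residuals. It applies, for instance, to the Slater exchange energy $\epsilon_{xc}(t)=-ct^{4/3}$.

**Theorem 4.9.** *Let Assumption 4.1 hold. Let $\epsilon_{xc}$ be concave and $C^1$ on $[0,1]$, with $|\epsilon_{xc}'|\le\Lambda$. Given an integer $J\ge1$, run Algorithm 2 with cold starts and*
$$K\ge(1+2\kappa)\log\big(J^2(1+\beta\|H_0\|+\beta\Lambda)\big).$$
*Then some $j\in\{1,\dots,J\}$ satisfies*
$$\frac{\|\sigma_{j+1}-\sigma_j\|}{\sqrt n}\le\sqrt{\frac{2\beta\Lambda}J}+\frac2J,\qquad
\frac{\|Lv^{(j)}+b-\sigma_{j+1}\|}{\sqrt n}\le\frac{1+2\sqrt{T\|L\|}}J .$$

*Proof.* Adding $\operatorname{diag}u_j$ to $H_0$ does not change $\gamma$. Let $P_j$, $\rho_j$ and $v_*^{(j)}$ be the exact density matrix, density and potential of the $j$th inner problem. By Corollary 4.7, the error in the dual energy after $K$ steps is at most $2Tn/J^2$. Hence
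$$\|\sigma_{j+1}-\rho_j\|\le\frac{\sqrt n}J,\qquad\|v^{(j)}-v_*^{(j)}\|_L\le\frac{2\sqrt{Tn}}J.\tag{4.9}$$
Since $Lv_*^{(j)}+b=\rho_j$, the second estimate of the theorem holds for every $j$.

Let $\ell_j$ be the tangent affine function of $E_{xc}$ at $\sigma_j$. By concavity,
$$0\le\ell_j(\rho)-E_{xc}(\rho)\le2\Lambda\|\rho-\sigma_j\|_1 .$$
The matrix $P_j$ minimizes $E_0(P)+\ell_j(\operatorname{diag}P)$; call the minimum $\Psi_j$. Then $\Psi_j\ge E(P_j)\ge\min E$ and $\Psi_0\le\min E+2\Lambda n$. By (2.5) and (4.9),
$$\Psi_{j+1}+2T\|P_{j+1}-P_j\|_F^2\le E_0(P_j)+\ell_{j+1}(\rho_j)\le\Psi_j+\frac{2\Lambda n}J .$$
Summing over $j=0,\dots,J-1$ gives $2T\sum_j\|P_{j+1}-P_j\|_F^2\le4\Lambda n$. Thus $\|\rho_j-\rho_{j-1}\|^2\le2\beta\Lambda n/J$ for some $j\in\{1,\dots,J\}$. The first estimate now follows from (4.9). ∎

For the local result, let $(\sigma_*,v_*)$ solve the KS equations. Since $T>0$, we have $\sigma_*\in(0,1)^n$. Evaluate $\chi$ and $D$ at this solution and put
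$$N=-\operatorname{diag}\epsilon_{xc}''(\sigma_*),\qquad \chi_s=\chi-\chi(L+\chi)^{-1}\chi\succeq0 .$$
The matrix $\chi_s$ is the screened response. We call the solution *stable with margin* $\delta\in(0,1]$ if $N^{1/2}\chi_sN^{1/2}\preceq(1-\delta)I$.

**Theorem 4.10.** *Let Assumption 4.1 hold, and let $\epsilon_{xc}$ be $C^2$ on $(0,1)$ with $\epsilon_{xc}''<0$. Suppose that $(\sigma_*,v_*)$ is stable with margin $\delta$, and let $\varphi=\|N^{1/2}\chi N^{1/2}\|$. If*
$$K\ge(1+2\kappa)\log(4+36\varphi/\delta),$$
*then Algorithm 2 with warm starts converges to $(\sigma_*,v_*)$ from all nearby initial pairs, linearly with ratio $1-\delta/2$ in a suitable norm. The neighborhood may depend on the system.*

*Proof.* By the implicit function theorem applied to (3.3), one outer iteration is a $C^1$ map of $(\sigma,v)$ near the solution. We estimate its derivative on a perturbation $(\dot\sigma,\dot v)$.

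The exact inner potential changes by $\Gamma\dot\sigma$, where $\Gamma=(L+\chi)^{-1}\chi N$. It satisfies
$$\|\Gamma\dot\sigma\|_{L+\chi}\le\|N\dot\sigma\|_\chi\le\sqrt\varphi\,\|\dot\sigma\|_N .$$
Each inner step multiplies $y=\dot v-\Gamma\dot\sigma$ by $I-((1+\kappa)L+D)^{-1}(L+\chi)$. By (4.7),
$$L+\chi\preceq(1+\kappa)L+D\preceq(1+2\kappa)(L+\chi).$$
So this matrix has norm at most $q=2\kappa/(1+2\kappa)$ with respect to $\|\cdot\|_{L+\chi}$.

Let $y_K$ be the result of $K$ inner steps. The next outer iteration starts from
$$\dot\sigma^+=\chi_sN\dot\sigma-\chi y_K,\qquad y^+=y_K+\Gamma(\dot\sigma-\dot\sigma^+).$$
With $a=\|\dot\sigma\|_N$ and $c=\|y\|_{L+\chi}$, this gives
$$a^+\le(1-\delta)a+\sqrt\varphi\,q^Kc,\qquad c^+\le q^Kc+\sqrt\varphi\,(a+a^+).$$
For $\zeta=\delta/(8\sqrt\varphi)$ we obtain
$$a^++\zeta c^+\le\Big(1-\frac{3\delta}4\Big)a+q^K\Big(1+\frac{9\varphi}\delta\Big)\zeta c\le\Big(1-\frac{3\delta}4\Big)(a+\zeta c),$$
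since $q^K(1+9\varphi/\delta)\le1/4$. The derivative therefore has norm at most $1-3\delta/4$ in the norm $a+\zeta c$, and the claim follows by continuity. ∎

## 5. The Continuous Problem

The constant $\kappa$ grows as the grid is refined. We now prove a global bound that involves no grid.

Let $\Omega$ be a three-dimensional periodic box with all sides at least $1$. Assume that $|V|\le B$ and $0\le b\le B$, with $\int b>0$. Set
$$H(v)=-\tfrac12\Delta+V+v,\qquad\|w\|_L^2=\frac1{4\pi}\int_\Omega|\nabla w|^2 .$$
Define $\rho(v)$, $G$, $S$ and $m_k$ as before, with integrals in place of sums over $x$. In this section $C$ and $c$ denote positive constants that depend only on $T$ and $B$.

As in [13], $G$ is strictly convex and continuous on $H^1(\Omega)$. It is also coercive. Indeed, Jensen's inequality in the plane-wave basis shows that $\operatorname{tr}F(H(v))$ grows superlinearly as the mean of $v$ tends to $-\infty$, and $\int b>0$ controls the opposite direction. The minimizer $v_*$ solves
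$$-\Delta v_*=4\pi(\rho(v_*)-b),$$
and it is continuous by elliptic regularity.

Fix $\alpha=\min\{1,\beta/2\}$, so that $f(\lambda)\le e^{-\alpha\lambda}$ and $F(\lambda)\le Ce^{-\alpha\lambda}$.

**Lemma 5.1.** *There is a constant $M\ge1$, depending only on $B$, such that $v_*\ge-M$.*

*Proof.* Let $v_*$ attain its minimum $-m$ at $x_0$, and regard $u=v_*+m\ge0$ as a periodic function on $\mathbb R^3$. Since $\Delta u\le4\pi B$ and $u(x_0)=0$, the mean value inequality bounds the integral of $u$ over the unit ball around $x_0$ in terms of $B$.

Let $Q$ be the cube of side $1/2$ centered at $x_0$. Test the Poisson equation with a cutoff function that equals $1$ on $Q$ and is supported in that ball. This gives $\int_Q\rho(v_*)\le C_1(B)$.

Take an integer $J>4C_1$ and the first $J$ normalized Dirichlet eigenfunctions $\psi_j$ of $Q$. The operator $H(v_*)+m+B$ is nonnegative. Its expectation in $\psi_j$ is at most
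$$\tfrac12\|\nabla\psi_j\|^2+2B+\|\psi_j\|_\infty^2\int_Qu\le C_2(B).$$
Suppose that $m\ge2C_2$. By Markov's inequality, the spectral measure of $H(v_*)$ in each $\psi_j$ gives mass at least $1/2$ to $(-\infty,0]$, where $f\ge1/2$. Then
$$\int_Q\rho(v_*)\ge\sum_{j=1}^J\langle\psi_j,f(H(v_*))\psi_j\rangle\ge J/4>C_1,$$
a contradiction. Hence $m<2C_2$. ∎

For bounded $v\ge-M$, comparison with the free heat kernel gives
$$0\le e^{-tH(v)}(x,y)\le Ct^{-3/2},\qquad0<t\le2.\tag{5.1}$$
We do not assume a uniform upper bound for $v_*$, since the cell may contain large regions of vacuum. The next lemma replaces such a bound.

**Lemma 5.2.** *Let $v^a=\min\{v_*,a\}$. There is $a_0=a_0(T,B)>0$ such that*
$$G(v^a)-G(v_*)\le Ce^{-ca}|\Omega|\qquad\text{for all }a\ge a_0 .$$

*Proof.* By (5.1), $\rho(v_*)\le C$. Thus $u=v_*+M\ge0$ satisfies $|\Delta u|\le C$. On a ball of radius $2r$ in $\mathbb R^3$, the function $u$ differs by at most $Cr^2$ from the nonnegative harmonic function with the same boundary values. Harnack's inequality gives
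$$u(x)\le C\big(u(y)+|x-y|^2\big)\qquad\text{for all }x,y.$$
Consequently, if $v_*(x)>a\ge a_0$ and $a_0$ is large enough, then $v^a\ge ca$ on the ball of radius $c\sqrt a$ around $x$.

Brownian motion started at $x$ leaves this ball before time $\alpha/2$ with probability at most $Ce^{-ca}$. The semigroup property, (5.1) and the Feynman–Kac formula therefore give
$$\rho(v^a)(x)\le e^{-\alpha H(v^a)}(x,x)\le C\big(e^{-\alpha H(v^a)/2}1\big)(x)\le Ce^{-ca}.$$
The function $v^{a+1}-v^a$ takes values in $[0,1]$ and vanishes unless $v_*>a$. By convexity,
$$\operatorname{tr}F(H(v^a))-\operatorname{tr}F(H(v^{a+1}))\le\int\rho(v^a)\,(v^{a+1}-v^a)\le Ce^{-ca}|\Omega| .$$
Sum this inequality over $a,a+1,\dots$, noting that $v_*$ is bounded. The other two terms of $G$ do not increase under truncation, because $b\ge0$. ∎

**Lemma 5.3.** *There is $\kappa_c=\kappa_c(T,B)$ such that (4.4) holds with $\kappa=\kappa_c$ for all $v,w\in H^1\cap L^\infty$ with $v\ge-M$, $v+w\ge-M$ and $w\ge-1$.*

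*Proof.* Let $W$ be multiplication by $w$. Lemma 4.3 and formula (4.3) remain valid, with integral kernels in place of matrix entries, because $W$ is bounded and the semigroups are trace class for $\operatorname{Re}z>0$.

Fix $s\in[0,1]$ and let $(\lambda_i,\phi_i)$ be the eigenpairs of $H=H(v+sw)$. Integration by parts gives $\langle w\phi_i,(H-\lambda_i)w\phi_i\rangle=\frac12\int|\phi_i|^2|\nabla w|^2$. For exponentially decaying $g$ this yields the sum rule
$$\sum_{i,j}\big(g(\lambda_i)-g(\lambda_j)\big)(\lambda_j-\lambda_i)|W_{ij}|^2=\int g(H)(x,x)\,|\nabla w(x)|^2\,dx.\tag{5.2}$$
For $\operatorname{Re}z=\alpha$ and $0<u\le1$, the Cauchy–Schwarz inequality gives
$$|e^{-uz\lambda_i}-e^{-uz\lambda_j}|^2\le\frac{u|z|^2}{2\alpha}\big(e^{-2u\alpha\lambda_i}-e^{-2u\alpha\lambda_j}\big)(\lambda_j-\lambda_i).$$
By (5.1) and (5.2), it follows that $\|[Y_{s,u},W]\|_F^2\le C|z|^2u^{-1/2}\|w\|_L^2$.

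Since $(u(1-u))^{-1/4}$ is integrable, the bound in Lemma 4.3 with $R=1$ is at most $C|z|^4\|w\|_L^2$. Finally, $|z|^4|\widehat F(z)|$ is integrable on the line $\operatorname{Re}z=\alpha$, so (4.3) proves the claim. ∎

Taking $g=f$ in (5.2) also shows that Theorem 4.8 holds in the continuum for bounded potentials, as an inequality of forms on $H^1\cap L^\infty$, with $\omega^2=4\pi\|\rho(v)\|_\infty$.

**Theorem 5.4.** *Under the assumptions of this section, there are constants $C_*$ and $C_{**}$, depending only on $T$ and $B$, with the following property. Let $0<\epsilon<1$, $U=C_*\log(2/\epsilon)$, $v_0=0$ and $\tau_k\equiv\kappa_c$. Set $v_{k+1}=v_k+w_k$, where $w_k$ minimizes $m_k$ over all $w\in H^1(\Omega)$ with*
$$-M\le v_k+w\le U,\qquad w\ge-1 .$$
*Then, for all $k\ge C_{**}\log^2(2/\epsilon)$,*
$$\tfrac12\|v_k-v_*\|_L^2\le G(v_k)-G(v_*)\le\epsilon|\Omega| .$$

*Proof.* The subproblem is strictly convex and coercive on a nonempty closed convex set, so $w_k$ exists. Choose $C_*$ so large that $U\ge a_0$ and Lemma 5.2 gives $G(v^U)-G(v_*)\le\epsilon|\Omega|/2$.

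Let $\theta=1/\max\{1+2\kappa_c,\,U+M\}$. Then the step $\theta(v^U-v_k)$ is feasible. By Lemma 5.3, the inequalities (4.5) hold for all feasible steps. The proof of Lemma 4.5 therefore gives
$$G(v_{k+1})-G(v_k)\le m_k(w_k)\le-\theta\big(G(v_k)-G(v^U)\big).$$
We have $G(0)\le C|\Omega|$ by (5.1), and $G(v_*)\ge-MB|\Omega|$ by Lemma 5.1. Hence
$$G(v_k)-G(v_*)\le C(1-\theta)^k|\Omega|+\tfrac\epsilon2|\Omega| .$$
Since $1/\theta\le C\log(2/\epsilon)$, the upper bound follows. The lower bound is the strong convexity of $G$. ∎

## 6. Conclusions

At fixed positive temperature and grid spacing, charge sloshing in the rHF model can be removed for every local potential and every initial guess. It suffices to keep the row sums of the exact Hessian, in the nonlinear form (3.1), and to regularize the remainder by the field energy of the step. The same estimates justify the LDOS preconditioner and give size-independent bounds for the continuous rHF model and for the discretized KS model with concave exchange-correlation.

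The results have several limits. The constants grow as $T\to0$, and although (4.2) is sharp, we do not claim that the resulting iteration count is optimal. With exchange-correlation, the global bound concerns residuals and does not identify a global minimizer. We have not treated partial diagonalization, inexact subproblems or Galerkin bases in which local potentials are not diagonal, and we report no numerical experiments. It also remains open whether the second logarithm in Theorem 5.4 can be removed.
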